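\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hv}{\widehat{\mathbf{v}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rV}{\mathrm{V}}
\newcommand{\rL}{\mathrm{L}}
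\newcommand{\Gd}{\mathbb{G}_{\mathrm{div}}}
\newcommand{\Vd}{\mathbb{V}_{\mathrm{div}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Steady stirring can separate a miscible mixture]{Steady stirring can separate a miscible mixture governed by the 2D nonlocal Cahn-Hilliard-Navier-Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a control acting only on the momentum equation of the two dimensional nonlocal Cahn-Hilliard-Navier-Stokes system can separate two miscible fluids, that is, fluids with a nonnegative kernel and a uniformly convex potential. On the torus no control can. We show that in the presence of walls a time independent one can. For any viscosity, and under a nondegeneracy condition on the kernel which holds for Gaussians, we remove a set of arbitrarily small area from a given container and construct a smooth steady force for which the uniform state is linearly unstable. Solutions with data in a given bounded set and a suitable initial contrast eventually stay close to a two-phase pattern of prescribed shape, whose amplitude can be arbitrarily large. For certain anisotropic Gaussian kernels, a shear flow in a straight channel already makes the uniform state linearly unstable.
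\end{abstract}

\maketitle

\section{Introduction}

We consider an incompressible mixture of two fluids of equal density in a smooth bounded domain $\Omega\subset\R^2$. Its velocity $\bu$ and relative concentration $\varphi$ obey the controlled \emph{nonlocal Cahn-Hilliard-Navier-Stokes system}
\begin{equation}\label{chns}
\left\{
\begin{aligned}
\varphi_t+\bu\cdot\nabla\varphi&=\Delta\mu,\qquad \mu=a\varphi-\J*\varphi+\F'(\varphi),\\
\bu_t-\nu\Delta\bu+(\bu\cdot\nabla)\bu+\nabla\pi&=\mu\nabla\varphi+\U,\qquad \operatorname{div}\bu=0,\\
\partial_{\mathbf n}\mu&=0,\quad \bu=\mathbf 0\ \text{ on }\partial\Omega,\\
\bu(0)&=\bu_0,\quad\varphi(0)=\varphi_0 .
\end{aligned}
\right.
\end{equation}
Here $\nu>0$ is the \emph{viscosity}, $\pi$ the \emph{pressure}, $\J$ the \emph{interaction kernel}, $\F$ the \emph{potential} and $\U$ the \emph{control}. The convolution is taken over $\Omega$, and $a=\J*\one_\Omega$. The \emph{chemical potential} $\mu$ derives from the free energy
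\[
\cE(\varphi)=\frac14\int_\Omega\int_\Omega\J(x-y)(\varphi(x)-\varphi(y))^2\d x\d y+\int_\Omega\F(\varphi)\d x .
\]

The solvability of \eqref{chns} is well understood. Weak solutions were constructed in \cite{CFG}, strong solutions in \cite{FGK}, and uniqueness was proved in \cite{FGG}. Optimal control by the force $\U$ was studied in \cite{FRS,FGS}. Biswas, Dharmatti and Mohan \cite{BDM} derived a Pontryagin principle and second order conditions for a cost which measures the distance of $\varphi$ from a desired concentration. In these problems the control reaches $\varphi$ only through incompressible transport, which by itself can only rearrange the values of $\varphi$. This differs from a source in the concentration equation, for which approximate controllability of the local system is known \cite{HMW}. The tracking problem of \cite{BDM} therefore raises a basic question. \emph{Can the control create and maintain a separation that the mixture would not undergo by itself?} The question is sharpest for a \emph{miscible} mixture, with $\J\ge0$ and $\F''\geq\kappa>0$. Then $\cE$ is uniformly convex, and every uncontrolled solution becomes uniform exponentially fast.

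The known results on stirring suggest a negative answer. Incompressible flows enhance diffusion \cite{CKRZ,IXZ}, and sufficiently mixing flows suppress phase separation in the local Cahn-Hilliard equation \cite{FFIT}. A flow can delay the decay of a passive scalar on the torus \cite{HRR}, but cannot prevent it. The examples of demixing by transport that we know use an additional ingredient, such as viscoelastic stress \cite{On}, chemical reactions \cite{SP}, an imposed temperature gradient \cite{FJO}, or a flux through the boundary \cite{Ts}. None of these is present in \eqref{chns}. Indeed, for a miscible mixture on the torus, or one governed by the local system, $\varphi$ tends to its mean exponentially under every control (see Proposition \ref{nogo}).

In this paper, we show that the answer is nevertheless positive for \eqref{chns}. Take a container, a region $E$ in it, any viscosity, and a miscible mixture with a regular potential and a nondegenerate kernel (Assumptions \ref{ass} and \ref{nd}). The kernel may be arbitrarily weak. We insert walls of arbitrarily small area and construct a smooth, time independent force for which the uniform state is linearly unstable. Solutions whose data lie in a given bounded set, and have an excess of concentration in $E$ within a suitable range, eventually stay close to a two-phase pattern with one phase in $E$. The lower end of this range can be arbitrarily small, and the amplitude of the pattern arbitrarily large (see Theorem \ref{main}). We are not aware of an earlier result of this kind for a closed Cahn-Hilliard system.

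The mechanism combines two classical ideas. A small imbalance produces a field $\nabla\J*\varphi$ which is made to reinforce the imbalance, as in Kelvin's water dropper \cite{Ke}. The weak effect of this field is multiplied by convection, as in the Clusius-Dickel column \cite{FJO}. The proof uses the principle that a strong flow confines a diffusing scalar to its first integrals \cite{BHN,CKRZ}, and the different effect of small holes on Dirichlet and Neumann problems \cite{RT}.

The rest of the paper is arranged as follows. Section \ref{sec2} contains the functional setting, the basic estimates and the linearized system. The separation theorem is proved in Section \ref{sec3}. In Section \ref{sec4}, we deduce that for suitable targets the effort of an optimal control grows at least linearly with the time horizon. In Section \ref{sec5}, we prove linear instability in a straight channel for certain anisotropic Gaussian kernels, by showing that the Taylor dispersion coefficient can be negative.

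\section{Mathematical Formulation}\label{sec2}

\subsection{\bf Functional Setting}
Domains are open and connected. We write $\rH=\rL^2(\Omega)$ and $\rV=\rH^1(\Omega)$. The closures in $\rL^2$ and $\rH^1$ of the smooth, compactly supported, divergence free fields are $\Gd$ and $\Vd$, and $\mathrm P$ is the orthogonal projection onto $\Gd$. The norm and scalar product of $\rL^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\overline g$ is the mean of $g$ over $\Omega$. The first positive Neumann eigenvalue of $-\Delta$ is $\lambda_{\mathrm N}$.

\begin{assumption}\label{ass}
The kernel and the potential satisfy:
\begin{enumerate}
\item $\J\in\mathrm W^{1,1}(\R^2)$ is even and nonnegative.
\item $\F\in\mathrm C^3(\R)$, $\F\ge0$ and $\F''\ge\kappa$ for some $\kappa>0$.
\item $\F''(c)\ge C_1|c|^{2q}-C_2$ and $|\F'(c)|^p\le C_3\F(c)+C_4$ for all $c\in\R$, with some $q>0$, $p\in(1,2]$ and $C_i>0$.
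\end{enumerate}
\end{assumption}

For a measurable set $X$, the function $\nabla\J*\one_X$ is continuous, and it tends to zero uniformly as $|X|\to0$. In particular $a\in\mathrm C^1$. We set
\[
\cN g=g\nabla a-\nabla\J*g,\qquad\text{so that}\qquad \|\cN g\|\le2\|\nabla\J\|_{\rL^1}\|g\|,\quad \cN1=\mathbf 0 .
\]

\subsection{\bf Solvability and Basic Estimates}

\begin{definition}[Stirred Solution]
Let $\bu\in\rL^\infty(0,T;\Gd)\cap\rL^2(0,T;\Vd)$. A function $\varphi\in\rL^2(0,T;\rV)\cap\rH^1(0,T;\rV')$ with $\F(\varphi(0))\in\rL^1(\Omega)$ and $\mu\in\rL^2(0,T;\rV)$ is a \emph{stirred solution} with velocity $\bu$ if, for a.e. $t$,
\begin{equation}\label{weak}
\langle\varphi_t,\chi\rangle=(\varphi\bu-\nabla\mu,\nabla\chi)\quad\text{for all }\chi\in\rV .
\end{equation}
\end{definition}

\begin{theorem}[Corollaries 1 and 2, \cite{CFG}; Theorem 2, \cite{FGG}]
Let Assumption \ref{ass} hold, and let $\bu_0\in\Gd$, $\varphi_0\in\rH$ with $\F(\varphi_0)\in\rL^1(\Omega)$, and $\U\in\rL^2(0,T;\Gd)$. Then \eqref{chns} has a unique weak solution. The function $\varphi$ is a stirred solution with velocity $\bu$, we have $\bu_t\in\rL^2(0,T;\Vd')$, and
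\begin{equation}\label{energy}
\ddt\Big(\frac12\|\bu\|^2+\cE(\varphi)\Big)+\nu\|\nabla\bu\|^2+\|\nabla\mu\|^2=(\U,\bu).
\end{equation}
\end{theorem}

\begin{lemma}\label{apriori}
Under Assumption \ref{ass} (1)-(2), a stirred solution has constant mean and satisfies
\begin{align}
\nabla\mu&=\nabla\F'(\varphi)+a\nabla\varphi+\cN\varphi,\label{gradmu}\\
\frac12\ddt\|\varphi\|^2+\kappa\|\nabla\varphi\|^2&\le-(\cN\varphi,\nabla\varphi)\le\frac\kappa2\|\nabla\varphi\|^2+C\|\varphi\|^2,\label{l2}\\
\ddt\int_\Omega\F(\varphi)\d x+\frac12\|\nabla\F'(\varphi)\|^2&\le C\|\varphi\|^2,\label{Fest}
\end{align}
where $C$ depends only on $\J$ and $\kappa$.
\end{lemma}

\begin{proof}
We have $\F'(\varphi)=\mu-a\varphi+\J*\varphi\in\rL^2(0,T;\rV)$. Since the inverse of $\F'$ is Lipschitz, $\nabla\F'(\varphi)=\F''(\varphi)\nabla\varphi$. Take $\chi=1$, $\varphi$ and $\F'(\varphi)$ in \eqref{weak}, and use $a\ge0$ and the chain rule for convex functionals. The convective terms vanish, because $\varphi\nabla\varphi$ and $\varphi\nabla\F'(\varphi)=\nabla(\varphi\F'(\varphi)-\F(\varphi))$ are gradients in $\rL^{4/3}$.
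\end{proof}

We next record the cases in which separation is impossible.

\begin{proposition}[Decay to the Uniform State]\label{nogo}
Let Assumption \ref{ass} hold and $m=\overline{\varphi_0}$.
\begin{enumerate}
\item[(i)] If $\U=\mathbf 0$, then $\|\bu(t)\|+\|\varphi(t)-m\|$ decays exponentially.
\item[(ii)] If $2\|\nabla\J\|_{\rL^1}<\kappa\sqrt{\lambda_{\mathrm N}}$, then $\|\varphi(t)-m\|\le e^{-ct}\|\varphi_0-m\|$ for every control, with $c>0$ independent of the control.
\end{enumerate}
The estimate in (ii) holds without any smallness condition on a flat torus with the periodized kernel. It also holds for the local system, where $\mu=-\Delta\varphi+\F'(\varphi)$ and $\partial_{\mathbf n}\varphi=0$.
\end{proposition}

\begin{proof}
By convexity, both $\kappa\|\varphi-m\|^2$ and $\cE(\varphi)-\cE(m)$ are at most $(\mu-\overline\mu,\varphi-m)$. Hence
\begin{equation}\label{convex}
\frac\kappa2\|\varphi-m\|^2\le\cE(\varphi)-\cE(m)\le\frac{1}{\kappa\lambda_{\mathrm N}}\|\nabla\mu\|^2,
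\end{equation}
and (i) follows from \eqref{energy}. For (ii), use $\cN\varphi=\cN(\varphi-m)$ in \eqref{l2}. On the torus $a$ is constant, and $(a\nabla\varphi-\J*\nabla\varphi,\nabla\varphi)\ge0$. For the local system the corresponding term is $\|\Delta\varphi\|^2$. In both cases $\frac12\ddt\|\varphi-m\|^2=-(\nabla\mu,\nabla\varphi)\le-\kappa\|\nabla\varphi\|^2$.
\end{proof}

\subsection{\bf The Linearized System}
For a smooth field $\bv\in\Vd$, define the steady control
\[
\U_{\bv}=\mathrm P\big(-\nu\Delta\bv+(\bv\cdot\nabla)\bv\big).
\]
With this control, $(\bv,m)$ is a stationary solution of \eqref{chns} for each constant $m$. The linearized capillary force $\F'(m)\nabla\psi$ is a gradient, so the linearized system decouples. Its concentration part is
\begin{equation}\label{lin}
\psi_t+\bv\cdot\nabla\psi=\Delta\widetilde\mu,\qquad\widetilde\mu=(\F''(m)+a)\psi-\J*\psi,\qquad\partial_{\mathbf n}\widetilde\mu=0 .
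\end{equation}
By Lions' theorem, \eqref{lin} has a unique weak solution for each datum in $\rH$. It is a stirred solution for the potential $\F_2(c)=\F''(m)c^2/2$, which satisfies Assumption \ref{ass} (2). We call $(\bv,m)$ \emph{linearly unstable} if \eqref{lin} has a solution of mean zero with $\limsup_{t\to\infty}t^{-1}\log\|\psi(t)\|>0$.

\section{Separation by a Steady Control}\label{sec3}

In this section, we fix a smooth bounded domain $\cO\subset\R^2$, the container before walls are inserted. We also fix $m\in\R$ and a measurable set $E\subset\cO$ with $\theta=|E|/|\cO|\in(0,1)$.

\begin{assumption}\label{nd}
For some $x_0\in\cO$, the functions $\partial_1\J(x_0-\cdot)$ and $\partial_2\J(x_0-\cdot)$ are linearly independent in $\rL^1(\cO)$.
\end{assumption}

This holds for every $\cO$ if $\J$ is a Gaussian, or if $\J$ is radial and not constant near the origin. It holds for every $\J\neq0$ once $\cO$ contains a large enough disc, since a nonzero integrable function cannot be constant along a direction.

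We define the \emph{two-phase pattern} of amplitude $s$, and the \emph{contrast} of a function $g$ on a subdomain $\Omega\subset\cO$, by
\[
\varphi^s=m+s(\one_E-\theta),\qquad\cS(g)=\frac1{\theta(1-\theta)|\cO|}\int_{E\cap\Omega}(g-m)\d x .
\]
With $C$ depending only on $\theta$ and $|\cO|$, we have
\begin{equation}\label{contrast}
|\cS(g)-s|\le C\big(\|g-\varphi^s\|+|s|\,|\cO\setminus\Omega|\big).
\end{equation}
The amplitude will obey the equation
\begin{equation}\label{ode}
\frac{\mathrm ds}{\mathrm d\tau}=(K-\sigma(s))s,\qquad\sigma(s)=\int_0^1\F''(m+(\xi-\theta)s)\d\xi,
\end{equation}
with a constant $K$ that we are free to choose. Note that $s\sigma(s)=\F'(m+(1-\theta)s)-\F'(m-\theta s)$. Since $\sigma>0$, solutions of \eqref{ode} exist for all $\tau\geq0$.

\begin{definition}[Admissible Amplitude]
A number $s_*$ and an interval $I=[s_1,s_2]$ with $0<s_1<s_*<s_2$ are \emph{admissible} if $\sigma<\sigma(s_*)$ on $[0,s_*)$ and $\sigma>\sigma(s_*)$ on $(s_*,s_2]$.
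\end{definition}

There are admissible pairs with $s_*$ arbitrarily large and $s_1$ arbitrarily small. Indeed, $\sigma\in\mathrm C^1$ and $\sigma(s)\to\infty$ as $s\to\infty$. By Sard's theorem $\sigma$ has arbitrarily large regular values, and we may take for $s_*$ the first positive point at which such a value is attained.

\begin{theorem}[Separation of a Miscible Mixture]\label{main}
Let Assumptions \ref{ass} and \ref{nd} hold, let $s_*$ and $I$ be admissible, and put $K=\sigma(s_*)$. For all $\nu,R,\varepsilon>0$ there exist a smooth domain $\Omega\subset\cO$ with $|\cO\setminus\Omega|<\varepsilon$, a smooth divergence free field $\bv$ with compact support in $\Omega$, and $\gamma>0$, with the following properties.
\begin{enumerate}
\item[(i)] Suppose that $\|\bu_0\|\le R$, $\int_\Omega\F(\varphi_0)\d x\le R$, $\overline{\varphi_0}=m$ and $\cS(\varphi_0)\in I$. Then the weak solution of \eqref{chns} with the steady control $\U_{\bv}$ satisfies
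\[
\|\bu(t)-\bv\|+\|\varphi(t)-\varphi^{s(\gamma t)}\|\le\varepsilon\quad\text{for all }t\ge1/\gamma,
\]
where $s$ solves \eqref{ode} with $s(0)=\cS(\varphi_0)$. In particular,
\[
\limsup_{t\to\infty}\|\varphi(t)-\varphi^{s_*}\|\le\varepsilon .
\]
\item[(ii)] The uniform state $(\bv,m)$ is linearly unstable.
\end{enumerate}
\end{theorem}

\begin{remark}
Equation \eqref{ode} is the gradient flow for two reservoirs with the potential $\F(c)-Kc^2/2$. For example, let $\F(c)=c^2/2+c^4/4$, $m=0$ and $\theta=1/2$. Then $\sigma(s)=1+s^2/4$, and all $0<s_1<s_*<s_2$ are admissible. For $s_*=2$ the effective potential is the double well $c^4/4-c^2/2$, and the pattern takes the values $\pm1$. Taking $s_2$ large and using the symmetry $\varphi\mapsto-\varphi$, we cover all data of mean zero which obey the bounds by $R$ and satisfy $|\cS(\varphi_0)|\ge s_1$. Some data must be excluded, since a uniform mixture stays uniform under every control.
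\end{remark}

We first show that strong steady stirring keeps $\varphi$ nearly constant on prescribed chambers. We then arrange the chambers into a pump. The theorem is proved in Subsection \ref{sub33}.

\subsection{\bf The Limit of Strong Stirring}
The following lemma is in the spirit of \cite{BHN,CKRZ,IXZ}. We need a version which tolerates small holes.

\begin{lemma}\label{stir}
Let $D\subset\R^2$ be a bounded Lipschitz domain and $\delta>0$. There exist $\rho>0$ and a field $\hv=\nabla^\perp\Psi$ with $\Psi\in\mathrm C^\infty(\R^2)$ and $\operatorname{supp}\hv\subset D$, such that
\begin{equation}\label{resolvent}
\|g-g_D\|_{\rL^2(D)}\le\delta\Big(\|g\|_{\rH^1(D)}+\big\|(i\omega+\hv\cdot\nabla)(\one_{D\setminus X}g)\big\|_{\rH^{-3}(D)}\Big)
\end{equation}
for all complex $g\in\rH^1(D)$, all $\omega\in\R$ and all sets $X$ with $|X|\le\rho$. Here $g_D$ is the mean of $g$ over $D$.
\end{lemma}

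\begin{proof}
\textbf{Claim (1):} \emph{There is a smooth Jordan curve $\Gamma\subset D$ such that $\|g-g_D\|_{\rL^2(D)}\le\delta/2$ whenever $\|g\|_{\rH^1(D)}\le1$ and $g$ has constant trace on $\Gamma$.}

Let $D^k$ be the union of the closed squares of a grid of size $1/k$ which lie in $D$. The middle halves of their lower edges are finitely many disjoint segments, so they lie on a smooth Jordan curve $\Gamma\subset D$. If $g=c$ on $\Gamma$, the Poincar\'e inequality on each square gives $\|g-c\|_{\rL^2(D^k)}\le C/k$. For large $k$ this implies $|c|\le C$. By the embedding $\rH^1\subset\rL^4$, we then have $\|g-c\|_{\rL^2(D\setminus D^k)}\le C|D\setminus D^k|^{1/4}$. The claim follows for large $k$.

\textbf{Claim (2):} \emph{A fast flow along $\Gamma$ satisfies \eqref{resolvent}.}

Let $\Psi_0$ be a smooth function which equals $0$ outside $\Gamma$, is a function of $\operatorname{dist}(\cdot,\Gamma)$ with positive derivative in a thin open collar inside $\Gamma$, and equals $1$ further inside. Suppose that \eqref{resolvent} fails for $\hv=n\nabla^\perp\Psi_0$ and $\rho=1/n$, for every $n$. Choose counterexamples $g_n,\omega_n,X_n$ for which the bracket in \eqref{resolvent} equals $1$. Along a subsequence, $g_n\to g$ weakly in $\rH^1$ and strongly in $\rL^2$, and $(\omega_n,n)/|(\omega_n,n)|\to(\alpha_1,\alpha_2)$. Then $\|g\|_{\rH^1(D)}\le1$, $\|g-g_D\|_{\rL^2(D)}\ge\delta$ and
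\[
i\alpha_1g+\alpha_2\nabla^\perp\Psi_0\cdot\nabla g=0\quad\text{in }D .
\]
If $\alpha_1\ne0$, then $g$ vanishes outside $\Gamma$. If $\alpha_1=0$, then $g$ is a function of $\operatorname{dist}(\cdot,\Gamma)$ in the collar. In both cases $g$ has constant trace on $\Gamma$, which contradicts Claim (1).
\end{proof}

Let $\Omega$ be a smooth bounded domain. By \emph{chambers} we mean Lipschitz domains $D_0,\dots,D_N\subset\Omega$ with disjoint closures. Let $\rH_c$ consist of the functions in $\rH$ that are constant on each chamber, let $\Pi$ be the orthogonal projection onto $\rH_c$, and let $\rV_c=\rV\cap\rH_c$. The Lipschitz functions in $\rV_c$ are dense in $\rH_c$.

\begin{definition}[Limit Solution]
Let $\|\varphi_0\|\le R$. A function $\varphi\in\rL^\infty(0,T;\rH)\cap\rL^2(0,T;\rV_c)$ with $\mu\in\rL^2(0,T;\rV)$ is a \emph{limit solution} with datum $\varphi_0$ and bound $R$ if, for all $t'<t$ outside a null set,
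\begin{gather}
(\varphi(t),\chi)=(\varphi_0,\chi)-\int_0^t(\nabla\mu,\nabla\chi)\quad\text{for all Lipschitz }\chi\in\rV_c,\label{lim1}\\
\|\varphi(t)\|^2+2\int_{t'}^t\big[\kappa\|\nabla\varphi\|^2+(\cN\varphi,\nabla\varphi)\big]\le\|\varphi(t')\|^2,\label{lim2}
\end{gather}
and if \eqref{lim2} also holds with $t'=0$ and $R^2$ on the right hand side.
\end{definition}

A \emph{perforation} $\Omega'$ of $\Omega$ is obtained by removing finitely many closed discs whose concentric doubles are disjoint and contained in $\Omega$. There is a linear extension $g\mapsto\widetilde g$ from $\rH^1(\Omega')$ to $\rH^1(\Omega)$ with
\begin{equation}\label{ext}
\|\widetilde g\|_{\rL^2(\Omega)}\le C\|g\|_{\rL^2(\Omega')},\qquad\|\nabla\widetilde g\|_{\rL^2(\Omega)}\le C\|\nabla g\|_{\rL^2(\Omega')},
\end{equation}
and an absolute constant $C$ (cf. \cite{RT}). To obtain it, rescale each annulus around a hole to unit size, subtract the mean, apply a fixed extension operator and add the mean back. Consequently, the Poincar\'e and Ladyzhenskaya inequalities hold in all perforations of $\Omega$ with uniform constants.

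For each $n$, we apply Lemma \ref{stir} with $\delta=1/n$ in every chamber. Let $\hv_n=\nabla^\perp\Psi_n$ be the sum of the resulting fields, and let $\rho_n\in(0,1/n]$ be at most each of the resulting numbers $\rho$.

\begin{proposition}\label{compact}
Let Assumption \ref{ass} (1)-(2) hold. Let $\Omega_n$ be perforations of $\Omega$ with $|\Omega\setminus\Omega_n|\le\rho_n$. Let $\varphi_n$ be stirred solutions in $\Omega_n$ with velocities $\bu_n$, extended by zero to $\Omega$, such that
\[
\|\varphi_n(0)\|\le R,\qquad\sup_n\int_{\Omega_n}\F(\varphi_n(0))\d x<\infty,\qquad\|\bu_n-\hv_n\|_{\rL^2((0,T)\times\Omega_n)}\to0 .
\]
Then, along a subsequence, $\varphi_n(0)\rightharpoonup\varphi_0$ in $\rH$ and $\varphi_n\to\varphi$ in $\rL^2(0,T;\rH)$, where $\varphi$ is a limit solution with datum $\varphi_0$ and bound $R$. Moreover, if $t_n\to t$ in $(0,T]$ and $g\in\rH$, then
\begin{equation}\label{pointwise}
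\limsup_{n\to\infty}\|\varphi_n(t_n)-g\|\le2\operatorname*{ess\,lim\,sup}_{t'\uparrow t}\|\varphi(t')-g\| .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{apriori} and \eqref{ext}, the extensions $\widetilde\varphi_n$ are bounded in $\rL^\infty(0,T;\rH)\cap\rL^2(0,T;\rV)$, and $\one_{\Omega_n}\nabla\mu_n$ is bounded in $\rL^2((0,T)\times\Omega)$. By H\"older's inequality, $\widetilde\varphi_n-\varphi_n\to0$ in $\rL^2(0,T;\rH)$. For every Lipschitz function $\chi$ on $\Omega$, \eqref{weak} reads
\begin{equation}\label{weakn}
\ddt(\varphi_n,\chi)=(\varphi_n\hv_n-\bff_n,\nabla\chi),\qquad\bff_n=\one_{\Omega_n}\nabla\mu_n-\varphi_n(\bu_n-\hv_n).
\end{equation}
The last term of $\bff_n$ tends to zero in $\rL^2(0,T;\rL^1)$, so $\bff_n$ is bounded in this space.

\textbf{Claim (1):} \emph{A subsequence of $\varphi_n$ converges in $\rL^2(0,T;\rH)$ to some $\varphi\in\rL^2(0,T;\rV_c)$.}

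Let $\zeta\in\mathrm C_c^\infty(0,T)$. By \eqref{weakn} and the embedding $\rH^2\subset\rL^\infty$,
\[
(\partial_t+\hv_n\cdot\nabla)(\one_{\Omega_n}\zeta\widetilde\varphi_n)=\zeta'\varphi_n+\zeta\operatorname{div}\bff_n
\]
is bounded in $\rL^2(\R;\rH^{-3}(D_i))$ for each $i$. Take the Fourier transform in time, apply \eqref{resolvent} at each frequency, and use Plancherel's theorem. This gives $\zeta(\widetilde\varphi_n-\Pi\widetilde\varphi_n)\to0$ in $\rL^2(0,T;\rH)$. The bound in $\rL^\infty(0,T;\rH)$ allows us to drop $\zeta$.

If $\chi\in\rV_c$ is Lipschitz, then $\hv_n\cdot\nabla\chi=0$, so $(\varphi_n,\chi)$ is bounded in $\rH^1(0,T)$. By density, the functions $(\varphi_n,\chi)$ are equicontinuous for each $\chi\in\rH_c$. Along a subsequence, they converge uniformly for all $\chi\in\rH_c$. Let $\Pi_k$ project onto the first $k$ elements of an orthonormal basis of $\rH_c$. Then $\Pi_k\widetilde\varphi_n$ converges in $\rL^2(0,T;\rH)$ for each $k$. Since $\rV\subset\rH$ is compact, $\|\Pi-\Pi_k\|_{\rV\to\rH}\to0$. Hence $\widetilde\varphi_n$ is a Cauchy sequence, and the claim follows.

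\textbf{Claim (2):} \emph{The function $\varphi$ is a limit solution and satisfies \eqref{pointwise}.}

We may assume that $\varphi_n(0)\rightharpoonup\varphi_0$ and that $\varphi_n(t)\to\varphi(t)$ in $\rH$ for a.e. $t$. The extensions of $\F'(\varphi_n)$ have gradients bounded in $\rL^2((0,T)\times\Omega)$, by \eqref{Fest}. At each time they are bounded by a fixed constant on at least half of $\Omega$, by Chebyshev's inequality for $\varphi_n$. So they are bounded in $\rL^2(0,T;\rV)$. They converge in measure, hence weakly in that space, to $\F'(\varphi)$. Also $\J*\one_{\Omega_n}\to a$ in $\mathrm C^1$. If $\cN_n$ denotes the operator $\cN$ of $\Omega_n$, we conclude that in $\rL^2((0,T)\times\Omega)$
\[
\one_{\Omega_n}\cN_n\varphi_n\to\cN\varphi,\qquad\one_{\Omega_n}\nabla\widetilde\varphi_n\rightharpoonup\nabla\varphi,\qquad\one_{\Omega_n}\nabla\mu_n\rightharpoonup\nabla\mu .
\]
Thus \eqref{weakn} gives \eqref{lim1}, and \eqref{l2} gives \eqref{lim2} by lower semicontinuity.

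Finally, for $t'<t_n$, \eqref{l2} implies
\[
\|\varphi_n(t_n)-\Pi g\|^2\le\|\varphi_n(t')-\Pi g\|^2+C(t_n-t')+2|(\varphi_n(t_n)-\varphi_n(t'),\Pi g)| .
\]
Let $n\to\infty$ and then $t'\uparrow t$, using equicontinuity for the last term. Since $\varphi(t')\in\rH_c$, both $\|\varphi(t')-\Pi g\|$ and $\|\Pi g-g\|$ are at most $\|\varphi(t')-g\|$. This proves \eqref{pointwise}.
\end{proof}

\subsection{\bf Construction of the Pump}
We join two large chambers by a thin channel which winds back and forth near $x_0$. Only pieces of the channel that point in one direction are left unstirred. Along these pieces the effects of the field $\nabla\J*\varphi$ add up, whereas the differences of $\F'(\varphi)$ telescope.

\begin{proposition}\label{pump}
Let Assumptions \ref{ass} (1)-(2) and \ref{nd} hold, and let $K,R,\eta>0$ and $\tau_1>1$. There exist a smooth domain $\Omega\subset\cO$ with $|\cO\setminus\Omega|<\eta$, chambers in $\Omega$, and $\gamma>0$, with the following property. Every limit solution on $[0,\tau_1/\gamma]$ with bound $R$ and $\overline{\varphi_0}=m$ satisfies
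\[
\|\varphi(t)-\varphi^{s(\gamma t)}\|\le\eta\quad\text{for a.e. $t$ with }1/2\le\gamma t\le\tau_1,
\]
where $s$ solves \eqref{ode} with $s(0)=\cS(\varphi_0)$. The same choice can be made for finitely many pairs $(\F,m)$ at once.
\end{proposition}

\begin{proof}
Rotate the coordinates so that $(\partial_1\J*\one_{\cO})(x_0)=0$, and put
\[
a_0=(\J*\one_{\cO})(x_0),\qquad b=(\partial_1\J*\one_E)(x_0).
\]
By Assumption \ref{nd}, $\partial_1\J(x_0-\cdot)$ does not vanish a.e. in $\cO$. So we can make $b\ne0$ by changing $E$ on a set of arbitrarily small measure. The function $\varphi^{s(\tau)}\in\rL^2(\cO)$ depends continuously on $\one_E\in\rL^2(\cO)$, uniformly for $\|\varphi_0\|\le R$ and $\tau\le\tau_1$. It therefore suffices to treat $b\ne0$, and after a rotation by $\pi$ we may assume $b>0$. Define
\begin{equation}\label{Lambda}
\Lambda=(K+a_0)/b .
\end{equation}

Let $r>0$ be small. In the disc $B_{r/2}(x_0)$, draw a smooth simple oriented arc of length at most $8\Lambda$, whose straight pieces traversed in the direction $e_1$ have total length at least $2\Lambda$. A serpentine with horizontal runs of length $r/2$ and short bends will do. Next, approximate $E$ and $\cO\setminus E$ in measure by two finite families of closed discs in $\cO\setminus\overline{B_r(x_0)}$, all mutually disjoint. By disjoint arcs, join the first family in a chain to the end of the serpentine, and the second family in a chain to its beginning. This is possible because the set drawn at each stage has contractible components, and so does not disconnect $\cO$.

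Thicken all arcs to a small width $w\le r$ and round the corners. We obtain a smooth domain $\Omega$. It consists of the thickened serpentine $P\subset B_r(x_0)$, a part $B$ at its beginning and a part $A$ at its end, and we can arrange that
\[
|P|\le8\Lambda w,\qquad|A\,\triangle\,E|+|B\,\triangle\,(\cO\setminus E)|\le r .
\]
Choose $N$ with $\ell:=\Lambda/N\le rw$. In the runs of direction $e_1$, mark $N$ disjoint closed rectangles $Q_1,\dots,Q_N$ of length $\ell$ and full width $w$, numbered along the arc, and let $Q$ be their union. The chambers are the components $D_0\supset B,\,D_1,\dots,D_N\supset A$ of $\Omega\setminus Q$. Thus $D_{i-1}$ adjoins the left side of $Q_i$ and $D_i$ its right side. Put
\[
\gamma=\frac{w}{\Lambda\theta(1-\theta)|\cO|},\qquad\tau=\gamma t .
\]
This construction does not involve $\F$ or $m$. We prove the estimate for all small $r$, which also gives the last assertion. Below, $C$ is independent of $r$, and $o(1)$ tends to zero with $r$, uniformly in the functions considered.

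For $g\in\rV_c$, let $c_i$ be its value on $D_i$, and set $Y=w^{-1/2}\|\nabla g\|$ and $Z=|c_0|+|c_N|+Y$. The gradient of $g$ vanishes outside $Q$, we have $|Q|=\Lambda w$, and
\begin{equation}\label{telescope}
\int_{Q_i}\partial_1g\d x=w(c_i-c_{i-1}),\qquad\|g-c_i\|_{\rL^2(Q_i)}\le\ell\|\nabla g\|_{\rL^2(Q_i)} .
\end{equation}
It follows that
\begin{equation}\label{content}
\max_i|c_i|\le CZ,\qquad\|g\|_{\rL^2(P)}\le C\sqrt w\,Z,\qquad|c_0|+|c_N|\le C\|g\| .
\end{equation}

\textbf{Claim (1):} \emph{For small $r$ and all $g\in\rV_c$, we have $|(\cN g,\nabla g)|\le\frac\kappa2\|\nabla g\|^2+Cw\|g\|^2$.}

There are constants $b_0,b_1$ such that, uniformly on $B_r(x_0)$,
\[
\nabla\J*\one_A=(b,b_1)+o(1),\quad\nabla\J*\one_B=(-b,b_0)+o(1),\quad\nabla a=(0,b_0+b_1)+o(1),
\]
and $a=a_0+o(1)$. By Young's inequality and \eqref{content},
\[
\|\nabla\J*(\one_Pg)\|_{\rL^2(Q)}\le\|\nabla\J\|_{\rL^1(B_{2r}(0))}\|g\|_{\rL^2(P)}=o(1)\sqrt w\,Z .
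\]
Hence
\begin{equation}\label{field}
\big\|\cN g-\big({-b}(c_N-c_0),\ b_0(g-c_0)+b_1(g-c_N)\big)\big\|_{\rL^2(Q)}=o(1)\sqrt w\,Z .
\end{equation}
The term $\int_Qg\,\partial_2g$ has no small coefficient, and here we use $\ell\le rw$. The trace and Poincar\'e inequalities on the $\ell\times\ell$ squares at the top and bottom of $Q_i$, applied to $g-c_i$, give $|\int_{Q_i}\partial_2g|\le C\ell\|\nabla g\|_{\rL^2(Q_i)}$. Writing $g=(g-c_i)+c_i$ on $Q_i$ and summing, we get
\[
\Big|\int_Qg\,\partial_2g\d x\Big|\le\ell\|\nabla g\|^2+CZ\ell\sqrt N\|\nabla g\|\le C\sqrt r\,wZY .
\]
Together with \eqref{field}, this yields $|(\cN g,\nabla g)|\le Cw(|c_0|+|c_N|)Y+o(1)wZY$. The claim follows from Young's inequality and \eqref{content}.

Now let $\varphi$ be a limit solution, viewed as a function of $\tau$, and let $c_i,Y,Z$ refer to $\varphi(\tau)$. By Claim (1), \eqref{lim2} and Gronwall's inequality, for a.e. $\tau'<\tau\le\tau_1$,
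\begin{equation}\label{slow}
\|\varphi(\tau)\|\le C,\qquad\int_0^{\tau_1}Z^2\d\tau\le C,\qquad\|\varphi(\tau)\|^2\le\|\varphi(\tau')\|^2+C(\tau-\tau').
\end{equation}

\textbf{Claim (2):} \emph{We have $\|\varphi(\tau)-\varphi^{s(\tau)}\|_{\rL^2(A\cup B)}=o(1)$ for a.e. $\tau\le\tau_1$.}

Let $\chi\in\rV_c$ equal $i/N$ on $D_i$ and be affine on each $Q_i$, so that $\nabla\chi=\Lambda^{-1}e_1$ on $Q$. We apply \eqref{telescope} to $\varphi$ and to $\F'(\varphi)\in\rV_c$. By \eqref{gradmu} and \eqref{field},
\begin{equation}\label{flux}
(\nabla\mu,\nabla\chi)=\frac w\Lambda\Big[\F'(c_N)-\F'(c_0)+(a_0-\Lambda b)(c_N-c_0)+o(1)Z\Big],
\end{equation}
and $a_0-\Lambda b=-K$ by \eqref{Lambda}. Put $y=(\varphi-m,\chi)/(\theta(1-\theta)|\cO|)$. Since $\|\chi-\one_E\|=o(1)$, its initial value is $y(0)=\cS(\varphi_0)+o(1)$. The mean of $\varphi$ is $m$, and $\int_P|\varphi|\le C\sqrt w$. Therefore
\begin{equation}\label{values}
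c_N=m+(1-\theta)y+o(1),\qquad c_0=m-\theta y+o(1).
\end{equation}
These quantities are bounded. Inserting \eqref{flux} and \eqref{values} into \eqref{lim1}, we obtain
\[
\frac{\mathrm dy}{\mathrm d\tau}=(K-\sigma(y))y+o(1)(1+Z).
\]
By \eqref{slow} and Gronwall's inequality, $y=s+o(1)$ uniformly on $[0,\tau_1]$. The claim now follows from \eqref{values}.

\textbf{Claim (3):} \emph{We have $\|\varphi(\tau)\|_{\rL^2(P)}=o(1)$ for a.e. $\tau\in[1/2,\tau_1]$.}

By \eqref{content} and \eqref{slow}, $\int_0^{\tau_1}\|\varphi\|_{\rL^2(P)}^2\d\tau\le Cw$. So $\|\varphi(\tau')\|^2_{\rL^2(P)}\le C\sqrt w$ for $\tau'$ in a subset of $(\tau-\sqrt w,\tau)$ of positive measure. For a.e. such $\tau'$, the last inequality in \eqref{slow} and Claim (2) give
\[
\|\varphi(\tau)\|_{\rL^2(P)}^2\le\|\varphi(\tau')\|^2_{\rL^2(A\cup B)}-\|\varphi(\tau)\|^2_{\rL^2(A\cup B)}+C\sqrt w=o(1).
\]
Since also $\|\varphi^{s(\tau)}\|_{\rL^2(P)}=o(1)$, Claims (2) and (3) prove the proposition.
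\end{proof}

\subsection{\bf Proof of Theorem \ref{main}}\label{sub33}
It remains to make the fluid follow the fast stirring field at the given viscosity, and to pass from a finite time interval to all times. The first is achieved by small holes and the second by iteration.

\begin{proof}
Let $\psi^1=\one_E-\theta$, and let $\cS_0$ denote the contrast with $m$ replaced by $0$. By \eqref{contrast}, we can fix $0<\eta<\min(\varepsilon/4,1/2)$ such that the following hold whenever $|\cO\setminus\Omega|\le\eta$:
\begin{enumerate}
\item[(a)] if $\|g-\varphi^{s_*}\|\le2\eta$, then $\cS(g)\in I$;
\item[(b)] if $\|g-G\psi^1\|\le\eta$ with $G\ge4$, then $\cS_0(g)\ge G/2$;
\item[(c)] there is a $g$ with $\overline g=0$, $\cS_0(g)=1$ and $\|g\|\le\|\psi^1\|_{\rL^2(\cO)}+1$.
\end{enumerate}
Choose $R_1\ge\|\varphi^{s_*}\|_{\rL^2(\cO)}+2\|\psi^1\|_{\rL^2(\cO)}+1$ such that $\int\F(g)\le R$ implies $\|g\|\le R_1$ on every subdomain of $\cO$. By admissibility, $K>\sigma(0)=\F''(m)$, and the solutions of \eqref{ode} starting in $I$ tend uniformly to $s_*$. So there is $\tau_*\ge1$ with
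\begin{equation}\label{taustar}
G:=e^{(K-\F''(m))\tau_*}\ge4,\qquad\|\varphi^{s(\tau)}-\varphi^{s_*}\|_{\rL^2(\cO)}\le\eta\quad\text{if }\tau\ge\tau_*,\ s(0)\in I .
\end{equation}
Apply Proposition \ref{pump} to the two pairs $(\F,m)$ and $(\F_2,0)$, with bound $R_1$, accuracy $\eta/3$ and $\tau_1=2\tau_*$. Call the resulting domain $\Omega^\circ$, and let $\hv_n=\nabla^\perp\Psi_n$ and $\rho_n$ be associated with its chambers. Put $t_*=\tau_*/\gamma$ and $T=2t_*$.

\textbf{Claim (1):} \emph{There are $C_*$ and $R_2\ge R$ such that every stirred solution for $\F$ with $\|\varphi(0)\|\le R_1$ and mean $m$, in any perforation of $\Omega^\circ$, satisfies}
\[
\int_0^T\|\varphi\|_{\rL^4}^4\d t\le C_*,\qquad\int\F(\varphi(t_*))\d x\le R_2 .
\]

The first bound follows from \eqref{l2} and Ladyzhenskaya's inequality. For the second, let $f=\int(\F(\varphi)-\F(m))\d x\ge0$. By convexity, the Poincar\'e inequality and the bound on $\|\varphi\|$, we have $f\le(\F'(\varphi),\varphi-m)\le C\|\nabla\F'(\varphi)\|$ on $[0,T]$. Hence \eqref{Fest} gives $f'+cf^2\le C$. So $f(t)\le1/(ct)+\sqrt{C/c}$, whatever $f(0)$ is.

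\textbf{Claim (2):} \emph{There are perforations $\Omega_n$ of $\Omega^\circ$ with $|\Omega^\circ\setminus\Omega_n|\le\rho_n$, smooth divergence free fields $\bv_n$ with compact support in $\Omega_n$ and $\|\bv_n-\hv_n\|\le1/n$, and numbers $M_n\ge R+1+\|\bv_n\|$, with the following property. Every weak solution of \eqref{chns} in $\Omega_n$ with control $\U_{\bv_n}$, $\|\bu_0-\bv_n\|\le M_n$, $\|\varphi_0\|\le R_1$ and $\overline{\varphi_0}=m$ satisfies}
\begin{equation}\label{velocity}
\|\bu-\bv_n\|_{\rL^2((0,T)\times\Omega_n)}\le\frac1n,\qquad\|\bu(t)-\bv_n\|\le\frac1n\quad\text{for }\frac1\gamma\le t\le T .
\end{equation}

Let $0<\vartheta<1/4$ and $h>0$. Remove the closed discs of radius $\vartheta h$ around those points $x_j\in h\mathbb Z^2$ whose distance from $\R^2\setminus\Omega^\circ$ exceeds $h$. Fix $\zeta\in\mathrm C_c^\infty(B_2(0))$ equal to $1$ on $B_{3/2}(0)$, and set
\[
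\bv_n=\nabla^\perp\Big[\Psi_n+\sum_j\zeta\Big(\frac{x-x_j}{\vartheta h}\Big)\big(\Psi_n(x_j)-\Psi_n\big)\Big].
\]
This field has compact support in $\Omega_n$, and $|\bv_n|\le C_0\|\hv_n\|_{\rL^\infty}$ with $C_0$ independent of $\vartheta$ and $h$. It equals $\hv_n$ outside the doubled discs, whose total area is at most $4\pi\vartheta^2|\cO|$. Fix $\vartheta$ so small that $|\Omega^\circ\setminus\Omega_n|\le\rho_n$ and $\|\bv_n-\hv_n\|\le1/n$ for all $h$, and put $M_n=R+1+C_0\|\hv_n\|_{\rL^\infty}|\cO|^{1/2}$.

For small $h$, every square of side $10h$ contains an open disc of radius $\vartheta h$ disjoint from $\Omega_n$. By the Poincar\'e inequality on such squares, the first Dirichlet eigenvalue $\lambda$ of $\Omega_n$ is at least $c(\vartheta)h^{-2}$. Up to a gradient, the capillary force equals $\varphi\,(\nabla\J*\varphi)-\frac12\varphi^2\nabla a$, whose $\rL^2$ norm is at most $C\|\varphi\|_{\rL^4}^2$. Thus $\bz=\bu-\bv_n$ satisfies
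\[
\frac12\ddt\|\bz\|^2+\nu\|\nabla\bz\|^2\le\big((\bz\cdot\nabla)\bz,\bv_n\big)+C\|\varphi\|_{\rL^4}^2\|\bz\| .
\]
Take $h$ so small that $\|\bv_n\|_{\rL^\infty}\le\nu\sqrt\lambda/4$. Then
\[
\ddt\|\bz\|^2+\nu\lambda\|\bz\|^2\le\frac{C}{\nu\lambda}\|\varphi\|_{\rL^4}^4 .
\]
By Claim (1), it follows that
\[
\|\bz(t)\|^2\le M_n^2e^{-\nu\lambda t}+\frac{CC_*}{\nu\lambda},\qquad\int_0^T\|\bz\|^2\d t\le\frac1{\nu\lambda}\Big(M_n^2+\frac{CC_*}{\nu\lambda}\Big).
\]
Decreasing $h$ further gives \eqref{velocity}.

Let $\mathscr B_n$ be the set of data in $\Omega_n$ with
\[
\|\bu_0-\bv_n\|\le M_n,\quad\|\varphi_0\|\le R_1,\quad\int_{\Omega_n}\F(\varphi_0)\d x\le R_2,\quad\overline{\varphi_0}=m,\quad\cS(\varphi_0)\in I .
\]

\textbf{Claim (3):} \emph{For large $n$, every weak solution with control $\U_{\bv_n}$ and data in $\mathscr B_n$ satisfies}
\begin{equation}\label{shadow}
\|\varphi(t)-\varphi^{s(\gamma t)}\|\le\eta\quad\text{for }1/\gamma\le t\le T,\qquad s(0)=\cS(\varphi_0).
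\end{equation}
\emph{Also, every solution of \eqref{lin} in $\Omega_n$ with $\bv=\bv_n$, mean zero, $\|\psi(0)\|\le R_1$ and $\cS_0(\psi(0))=1$ satisfies}
\begin{equation}\label{shadowlin}
\|\psi(t_*)-G\psi^1\|\le\eta .
\end{equation}

Suppose that \eqref{shadow} fails for infinitely many $n$, for solutions $\varphi_n$ at times $t_n$. By Claim (2), Proposition \ref{compact} applies. Along a subsequence, $t_n\to t$ and $\varphi_n$ tends to a limit solution whose datum $\varphi_0$ has mean $m$. Moreover $\cS(\varphi_n(0))\to\cS(\varphi_0)$, so the corresponding solutions of \eqref{ode} converge uniformly on $[0,2\tau_*]$. By Proposition \ref{pump} and \eqref{pointwise}, the upper limit of the left hand side of \eqref{shadow} at $t_n$ is at most $2\eta/3$. This is a contradiction. The same argument for $(\F_2,0)$ with $\bu_n=\bv_n$ proves \eqref{shadowlin}, since \eqref{ode} then reads $s'=(K-\F''(m))s$.

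\textbf{Claim (4):} \emph{The theorem holds with $\Omega=\Omega_n$ and $\bv=\bv_n$ for large $n$.}

Fix $n\ge2/\eta$ as in Claim (3), so that $|\cO\setminus\Omega_n|<\eta$. The data in (i) belong to $\mathscr B_n$. For any data in $\mathscr B_n$, \eqref{taustar}, \eqref{velocity} and \eqref{shadow} give
\begin{equation}\label{trap}
\|\bu(t)-\bv\|\le\eta,\qquad\|\varphi(t)-\varphi^{s_*}\|\le2\eta
\end{equation}
for $t_*\le t\le2t_*$. By (a) and Claim (1), the state at time $t_*$ again belongs to $\mathscr B_n$. The system is autonomous, so by induction \eqref{trap} holds for all $t\ge t_*$. With \eqref{taustar}, this proves (i) for $t\ge t_*$. For $1/\gamma\le t\le t_*$ we use \eqref{velocity} and \eqref{shadow}.

By (c), there is a solution $\psi$ as in Claim (3). By \eqref{shadowlin} and (b),
\[
\cS_0(\psi(t_*))\ge G/2\ge2,\qquad\|\psi(t_*)\|\le G\|\psi^1\|+\eta\le R_1\,\cS_0(\psi(t_*)).
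\]
Hence $\psi(t_*)/\cS_0(\psi(t_*))$ satisfies the same conditions as $\psi(0)$. By linearity and induction, $\cS_0(\psi(kt_*))\ge2^k$ for all $k$, which proves (ii).
\end{proof}

\section{Optimal Control Problem}\label{sec4}

We return to the cost functional of \cite{BDM}, with desired velocity zero and a time independent desired concentration $\varphi_d\in\rH$:
\[
\mathcal J_T(\U)=\frac12\int_0^T\big(\|\bu\|^2+\|\varphi-\varphi_d\|^2+\|\U\|^2\big)\d t,\qquad\U\in\rL^2(0,T;\Gd).
\]
Here $(\bu,\varphi)$ is the weak solution of \eqref{chns} with fixed initial data.

\begin{theorem}[Effort of Optimal Controls]\label{ocp}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] If $2\|\nabla\J\|_{\rL^1}<\kappa\sqrt{\lambda_{\mathrm N}}$, then every minimizer of $\mathcal J_T$ satisfies $\int_0^T\|\U\|^2\d t\le C$, with $C$ independent of $T$.
\item[(ii)] In the setting of Theorem \ref{main} (i), let $\varepsilon$ be sufficiently small, and let $\varphi_d=m+S\one_E$ with $S$ sufficiently large. There is $c>0$ such that, for all large $T$, every control with $\mathcal J_T(\U)\le\mathcal J_T(\U_{\bv})$, and in particular every minimizer, satisfies
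\[
\int_0^T\|\varphi-m\|^2\d t\ge cT,\qquad\int_0^T\|\U\|^2\d t\ge cT .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
With $m=\overline{\varphi_0}$, write $\mathcal J_T(\U)=\frac T2\|\varphi_d-m\|^2+\mathcal I_T(\U)$, where
\[
\mathcal I_T(\U)=-\int_0^T(\varphi-m,\varphi_d-m)\d t+\frac12\int_0^T\big(\|\bu\|^2+\|\varphi-m\|^2+\|\U\|^2\big)\d t .
\]
In case (i), Proposition \ref{nogo} shows that $\mathcal I_T(\mathbf 0)\le C$, and that the first integral is bounded uniformly in $\U$ and $T$. The assertion follows.

In case (ii), Theorem \ref{main} and \eqref{contrast} show that the solution with control $\U_{\bv}$ is bounded and has contrast at least $s_*/2$ for large $t$. Hence, if $S$ is large, $\mathcal I_T(\U_{\bv})\le-T$ for large $T$. If $\mathcal I_T(\U)\le-T$, then $S|\cO|^{1/2}\int_0^T\|\varphi-m\|\d t\ge T$, and the Cauchy-Schwarz inequality gives the first bound. The second follows because \eqref{energy} and \eqref{convex} imply
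\[
\int_0^T\|\varphi-m\|^2\d t\le C\int_0^T\|\nabla\mu\|^2\d t\le C+C\int_0^T\|\U\|^2\d t .\qedhere
\]
\end{proof}

\section{Instability in a Straight Channel}\label{sec5}

In Theorem \ref{main} the kernel acts across the inserted walls, as the model prescribes in a nonconvex domain. In this section, we show that linear instability also occurs between two flat walls. Let $\Omega=\R\times(0,1)$ with coordinates $(x,y)$, and let $\bv=(v(y),0)$. The \emph{profile} $v$ is smooth, vanishes at $0$ and $1$, and has mean zero. This flow is sustained by the steady force $(-\nu v'',0)$. From now on $(\cdot,\cdot)$ is the scalar product of $\rL^2(0,1)$. Define
\begin{gather*}
j_k(z_2)=\int_\R\J(z)e^{-ikz_1}\d z_1,\qquad\beta(y)=\int_0^1\!\!\int_\R z_1\J(z_1,y-y')\d z_1\d y',\\
L_kf(y)=(\F''(m)+a(y))f(y)-\int_0^1j_k(y-y')f(y')\d y',
\end{gather*}
and let $\mathcal B^{-1}v$ be the solution of mean zero of $-g''=v$, $g'(0)=g'(1)=0$.

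\begin{theorem}[Negative Dispersion]\label{channel}
Let Assumption \ref{ass} (1)-(2) hold and $\int|z|\J(z)\d z<\infty$. For small real $k$, equation \eqref{lin} has a nonzero solution $e^{\lambda(k)t+ikx}f_k(y)$ with
\begin{equation}\label{disp}
\lambda(k)=-\mathcal Dk^2+o(k^2),\qquad\mathcal D=\F''(m)+(v,L_0^{-1}\beta)+(v,L_0^{-1}\mathcal B^{-1}v).
\end{equation}
For the kernel $\J(z)=\exp(-(z_1-\alpha z_2)^2-z_2^2)$, the coefficient $\mathcal D$ can be negative, so that all sufficiently long waves grow exponentially:
\begin{enumerate}
\item[(i)] for every $\F$ and $m$, there is a profile with $\mathcal D<0$ for all large $\alpha$;
\item[(ii)] for every $\alpha\ne0$, there are arbitrarily small profiles, each of which gives $\mathcal D<0$ when $\F''(m)>0$ is small enough.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $k\mapsto L_k$ is $\mathrm C^1$ in the operator norm and $L_0\ge\F''(m)$, so $L_k$ is invertible for small $k$. Also $L_k1=\F''(m)+ik\beta+o(k)$. In terms of $g=L_kf$, equation \eqref{lin} becomes
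\begin{equation}\label{eig}
g''-k^2g-(\lambda+ikv)L_k^{-1}g=0,\qquad g'(0)=g'(1)=0 .
\end{equation}
We normalize $\int_0^1g=\F''(m)$. At $k=0$, a solution is $\lambda=0$, $g=\F''(m)$, $f=1$. The derivative of the left hand side with respect to $(\lambda,g)$ at this point is $(\dot\lambda,\dot g)\mapsto\dot g''-\dot\lambda$. This is an isomorphism onto $\rL^2(0,1)$ when $\dot g$ ranges over the $\rH^2$ functions of mean zero that satisfy the Neumann condition. The implicit function theorem gives a $\mathrm C^1$ branch of solutions.

Differentiating \eqref{eig} at $k=0$, we find $\dot g''-\dot\lambda=iv$. Thus $\dot\lambda=0$ and $\dot g=-i\mathcal B^{-1}v$, and so
\[
f_k=1-ikL_0^{-1}(\beta+\mathcal B^{-1}v)+o(k).
\]
Integration of \eqref{eig} over $(0,1)$ gives $\lambda\int f_k=-k^2\F''(m)-ik\int vf_k$, and \eqref{disp} follows.

For the Gaussian kernel, $j_0(z_2)=\sqrt\pi e^{-z_2^2}$, so $L_0$ does not depend on $\alpha$. Moreover $\beta=\alpha\beta_1$, where $\beta_1(y)=\frac{\sqrt\pi}2(e^{-(1-y)^2}-e^{-y^2})$ is nonzero and has mean zero. The operator $L_0$ preserves the functions of mean zero, and the profiles are dense among them. Hence some profile has $(v,L_0^{-1}\beta_1)<0$, which proves (i).

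On functions of mean zero, $L=L_0-\F''(m)$ is still invertible, because $j_0$ has a positive lower bound on $[-1,1]$. Choose a profile with $(v,L^{-1}\beta)<0$ and scale it down until $(v,L^{-1}\beta)+(v,L^{-1}\mathcal B^{-1}v)<0$. This number is the limit of $\mathcal D$ as $\F''(m)\to0$, which proves (ii).
\end{proof}

\begin{remark}
For $\J=0$, \eqref{disp} is the classical dispersion formula of Taylor and Aris \cite{Ta,Ar}, in which shear can only increase the diffusivity. The term linear in $v$ is a wall effect, and it vanishes for radial kernels. We do not know whether a control can separate a miscible mixture when the domain is convex and the kernel is radial and decreasing.
\end{remark}

\end{document}
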